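# Subset Selection in Gaussian Regression Has at Most Twice the Bayes Prediction Risk under Mixtures of Symmetric Unimodal Product Priors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Given $Y_1,\dots,Y_n$ iid $N(\theta,1)$, an estimate of Hodges' type makes a single decision, to keep the sample mean or to discard it:

$$\hat\theta_c=\begin{cases}\bar Y & \text{if } |\bar Y|>c,\\ 0&\text{if } |\bar Y|\le c.\end{cases}\tag{1.1}$$

DasGupta and Johnstone (2014) worked out its risk and its Bayes risk, and asked how the threshold should be chosen. One of their findings is peculiar. Under the prior $N(0,\frac1n)$, the Bayes risk of (1.1) equals $\frac1n$ for *every* $c$. The Bayes estimate $\bar Y/2$ has Bayes risk $\frac1{2n}$. Under this prior, then, the restriction to keeping or discarding costs a factor of two, and no tuning recovers any of it.

We show that this small example is the worst case of a much larger problem. Consider the linear model

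$$Y=X\beta+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1.2}$$

where $X$ is a fixed $n\times p$ matrix of any rank. We estimate $\mu=X\beta$ under the prediction loss $\|\hat\mu-\mu\|^2$. A *selection rule* uses the data to choose a subset of the columns and reports the least squares fit on that subset. The estimate (1.1), hard thresholding and pretest estimates are all of this kind. An *averaging rule* reports a convex combination of the subset fits, with weights that may depend on the data.

Selection rules are discontinuous and do not shrink, and their instability is a standard argument for preferring shrinkage or averaging (Breiman 1996). It is natural to ask how much is really lost by selecting, if the selection is done as well as possible.

Call a prior on $(\beta,\sigma)$ a *box prior* if, given hyperparameters $\tau_1,\dots,\tau_p\ge0$ and $\sigma$, the vector $\beta$ is uniform on $\prod_j[-\tau_j,\tau_j]$. The law of $(\tau,\sigma)$ is arbitrary. By Khinchine's theorem, this covers every prior under which the $\beta_j$ are conditionally independent, symmetric and unimodal about zero. Examples are the ridge, Laplace, Student, horseshoe and uniform priors, and their spike and slab versions, with any hyperpriors and with known or unknown variance.

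Our results are as follows.

a) In the model (1.2), for every design and every box prior, the posterior mean of $\mu$, when it exists, is a convex combination of the $2^p$ subset least squares fits (Theorem 2.3).

b) For every design and every box prior, the best selection rule has at most *twice* the Bayes risk of the Bayes estimate (Theorem 3.1, Corollary 3.5). There is no remainder term, and $p$ may exceed $n$.

c) Suppose that $X$ has full column rank, $\sigma$ is known, and the box prior has finite second moments and gives positive probability to the event that all coefficients are nonzero. Then the factor two is attained only by orthogonal designs with the prior of DasGupta and Johnstone (Theorem 3.2).

d) For every design and *every estimate* $\delta$, there is one randomized selection rule whose risk, averaged over any centered box, is at most twice that of $\delta$. The same rule works for all boxes and all $\sigma$ (Theorem 3.4).

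e) At a fixed $\beta$, selection can lose a factor arbitrarily close to $p$ (Example 4.1). For nested models with symmetric errors, however, every averaging rule can be rounded to an explicit randomized selection rule with at most three times its risk at every parameter. Three is the best constant valid for all symmetric error laws with finite variance (Theorem 4.1).

f) In the Gaussian sequence model, every sign equivariant shrinkage estimate is matched at every parameter, within the sharp factor two, by a randomized selection rule (Theorem 4.3). In this model, randomized selection is also minimax within a factor 3.5 over every solid orthosymmetric set (Corollary 4.4).

The selection rules in these results are built from the prior or from the competing estimate. Nothing is claimed for a fixed criterion such as AIC, or for out of sample loss. The rules in d) and f) come from a compactness argument and are not explicit.

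The closest earlier comparisons concern weights that do not depend on the data, in orthogonal or nested families. Donoho, Liu and MacGibbon (1990) compared truncated series with linear and minimax estimates. Dhillon et al. (2013) showed that principal components regression has at most four times the risk of ridge regression. Following Peng and Yang (2022), Xu and Zhang (2022) and B. Cui and Yang (2026) showed that the best fixed model in a nested list has at most twice the risk of the best fixed average. G. Cui and Yang (2026) refine that comparison and raise the non-nested case. Kempthorne (1984) proved that no selection rule dominates another.

For normal priors, a) is due to Leamer and Chamberlain (1976), and normal scale mixtures follow by mixing. To go beyond these we borrow the device of adding two degrees of freedom from Royen's (2014) proof of the Gaussian correlation inequality. Choosing the model closest to the posterior mean goes back to Lindley (1968); see also Barbieri and Berger (2004). The way in which the factor two arises is reminiscent of Cover and Hart (1967).

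## 2 Bayes Estimates as Averages of Least Squares Fits

It costs nothing to replace the hypotheses $\beta_j=0$ by general linear hypotheses. Let $\ell_1,\dots,\ell_m$ span $\mathbb R^p$. For $T\subseteq\{1,\dots,m\}$ put
$$V_T=\{\beta:\ \ell_j'\beta=0\text{ for all } j\in T\},$$
and let $P_T$ be the orthogonal projection onto $XV_T$. Thus $P_Ty$ is the least squares fit when the hypotheses in $T$ are accepted. A selection rule reports $P_{\hat T}Y$, where $\hat T$ depends on $Y$ and possibly on independent randomization. Write
$$\mathcal H(y)=\operatorname{conv}\{P_Ty:\ T\subseteq\{1,\dots,m\}\}.$$

For $\tau\in[0,\infty)^m$, let $U_\tau$ be the uniform distribution on the polytope $\{\beta:|\ell_j'\beta|\le\tau_j\text{ for all }j\}$, relative to its linear span. A box prior is one under which $(\tau,\sigma)$ has any law and $\beta\mid\tau,\sigma\sim U_\tau$. The layer cake formula shows that this includes every density proportional to $\prod_jf_j(|\ell_j'\beta|)$ with nonincreasing $f_j\ge0$.

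We call the case where $\ell_1,\dots,\ell_p$ are the coordinate vectors *variable selection*. Adjoining differences $\beta_i-\beta_k$ to the list gives rules that also pool coefficients into clusters.

### 2.1 Two Identities

Let $a_1,\dots,a_m\in\mathbb R^d$. Let $D_T\ge0$ be the Gram determinant of $(a_j)_{j\in T}$, with $D_\emptyset=1$. Let $Q_T$ be the projection onto the orthogonal complement of these vectors, and write $\lambda^T=\prod_{j\in T}\lambda_j$. The first identity is classical, and is the algebra behind the theorem of Leamer and Chamberlain.

**Lemma 2.1** *Let $\lambda_j\ge0$ and $M=I+\sum_j\lambda_ja_ja_j'$. Then*
$$\det M=\sum_T\lambda^TD_T,\qquad (\det M)\,M^{-1}=\sum_T\lambda^TD_TQ_T.\tag{2.1}$$

*Proof* Let $A$ have columns $\sqrt{\lambda_j}\,a_j$. Then $\det M=\det(I+A'A)$, which is the sum of the principal minors of $A'A$. This is the first formula.

Apply it again after adjoining a vector $v$ with weight one. The left side becomes $(\det M)(1+v'M^{-1}v)$. The Gram determinant of $(a_j)_{j\in T}$ together with $v$ is $D_T\,v'Q_Tv$. Subtracting the first formula gives $(\det M)\,v'M^{-1}v=\sum_T\lambda^TD_T\,v'Q_Tv$ for every $v$. ∎

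The second identity carries (2.1) from Gaussian factors to arbitrary ones.

**Proposition 2.2** *Let $W\sim N(x,I_d)$ and $W_1,W_2\sim N(0,I_d)$ be independent, and put*
$$R_j=(a_j'W)^2+(a_j'W_1)^2+(a_j'W_2)^2.$$
*Let $F_1,\dots,F_m\in C^1[0,\infty)$ have compact support, let $F(w)=\prod_jF_j\big((a_j'w)^2\big)$, and define*
$$c_T=D_T\,E\Big[\prod_{j\in T}\big(-2F_j'(R_j)\big)\prod_{j\notin T}F_j(R_j)\Big].\tag{2.2}$$
*Then*
$$E\,F(W)=\sum_Tc_T,\qquad E\,[\,W F(W)\,]=\sum_Tc_T\,Q_Tx.\tag{2.3}$$

*Proof* First take $F_j(t)=e^{-\lambda_jt/2}$ with $\lambda_j\ge0$. Then $-2F_j'=\lambda_jF_j$ and $\prod_jF_j(R_j)=F(W)F(W_1)F(W_2)$. Since $EF(W_1)=EF(W_2)=(\det M)^{-1/2}$, we get
$$c_T=\frac{\lambda^TD_T}{\det M}\,EF(W).$$
Also, $F(w)e^{-\|w-x\|^2/2}$ is proportional to a normal density with mean $M^{-1}x$. Hence $E[WF(W)]=M^{-1}x\,EF(W)$, and (2.3) follows from (2.1).

Both sides of (2.3) are linear in each $F_j$ separately. So (2.3) holds whenever every $F_j$ is a polynomial in $e^{-t}$.

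Now let $F_j$ be as in the statement. The function $s\mapsto F_j(-\log s)$ vanishes near $s=0$, so it belongs to $C^1[0,1]$. It is therefore a limit in $C^1[0,1]$ of polynomials $q_k$. Then $q_k(e^{-t})$ and its derivative converge to $F_j(t)$ and $F_j'(t)$, uniformly on $[0,\infty)$. Both sides of (2.3) pass to the limit. ∎

The point of (2.2) is that *every $c_T$ is nonnegative as soon as the $F_j$ are nonnegative and nonincreasing*, even though the approximating combinations of exponentials have coefficients of both signs.

### 2.2 The Representation Theorem

**Theorem 2.3** *In the model (1.2), let $X$ be any matrix and let $\pi$ be any box prior for which $\delta_\pi(y)=E(X\beta\mid Y=y)$ exists. Then $\delta_\pi(y)\in\mathcal H(y)$.*

*Proof* Let $\delta_{\tau,\sigma}(y)$ be the posterior mean for fixed $(\tau,\sigma)$. Since $\delta_\pi(y)$ is a posterior average of these points and $\mathcal H(y)$ is compact and convex, we may fix $(\tau,\sigma)$.

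We may also assume that all $\tau_j>0$. Indeed, if $T_0=\{j:\tau_j=0\}$, replace $\mathbb R^p$ by $V_{T_0}$ and keep only the hypotheses outside $T_0$. The fits of the reduced problem are the points $P_{T\cup T_0}y$, which lie in $\mathcal H(y)$.

Suppose first that $X$ has full column rank. Identify its column space isometrically with $\mathbb R^d$. Let $\theta=X\beta/\sigma$, and let $x$ be the projection of $y/\sigma$ onto the column space. Write $\ell_j'\beta=a_j'\theta$. Then $P_Ty=\sigma Q_Tx$, and the posterior law of $\theta$ is that of $W\sim N(x,I_d)$ conditioned on $(a_j'W)^2<\tau_j^2$ for all $j$.

Choose nonincreasing $C^1$ functions $F_j$ equal to 1 on $[0,\tau_j^2/2]$ and to 0 on $[\tau_j^2,\infty)$. By Proposition 2.2,
$$\frac{\sigma E[WF(W)]}{EF(W)}=\sum_T\frac{c_T}{\sum_Sc_S}\,P_Ty\ \in\ \mathcal H(y).\tag{2.4}$$
Let each $F_j$ converge pointwise to the indicator of $[0,\tau_j^2)$. By dominated convergence the left side tends to $\delta_{\tau,\sigma}(y)$, which therefore lies in $\mathcal H(y)$.

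For general $X$, append the rows $\epsilon I_p$ to $X$ and $p$ zeros to $y$. This multiplies the likelihood by $e^{-\epsilon^2\|\beta\|^2/(2\sigma^2)}$. By the case just proved, the resulting posterior mean $b_\epsilon$ of $\beta$ lies in the convex hull of the points
$$b_{T,\epsilon}=\operatorname*{argmin}_{\beta\in V_T}\big\{\|y-X\beta\|^2+\epsilon^2\|\beta\|^2\big\}.$$
As $\epsilon\to0$, we have $Xb_{T,\epsilon}\to P_Ty$. Also $Xb_\epsilon\to\delta_{\tau,\sigma}(y)$, because $U_\tau$ has compact support. The theorem follows. ∎

**Remark** Theorem 2.3 gives the exact range of a posterior mean over the whole class of priors. In variable selection with $X$ of full column rank, the infimum and supremum of $E(v'\beta\mid y)$ over box priors are the smallest and largest of the $2^p$ subset least squares estimates of $v'\beta$. The bounds are approached by taking $\tau_j=0$ on $T$ and $\tau_j\to\infty$ off $T$.

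## 3 Comparison of Bayes Risks

Let $B(\pi)$ be the infimum of the Bayes risk over all estimates of $\mu$, and let $B_{\rm sel}(\pi)$ be the infimum over selection rules.

### 3.1 Optimal Selection for a Given Prior

**Theorem 3.1** *In the model (1.2), let $X$ be any matrix and let $\pi$ be a box prior with $E(\|\beta\|^2+\sigma^2)<\infty$. The nonrandomized rule that selects the fit $P_TY$ closest to $\delta_\pi(Y)$ attains $B_{\rm sel}(\pi)$, and*
$$B_{\rm sel}(\pi)\le2B(\pi).\tag{3.1}$$

*Proof* Write $\delta=\delta_\pi(Y)$. Since $\|P_TY\|^2=\langle P_TY,Y\rangle$, the posterior expected loss of a fit is
$$E\big(\|P_TY-\mu\|^2\mid Y\big)=E\big(\|\mu\|^2\mid Y\big)+\Lambda(P_TY),\qquad \Lambda(v)=\langle v,Y-2\delta\rangle.\tag{3.2}$$
We have $\Lambda(P_TY)=\|P_TY-\delta\|^2-\|\delta\|^2$, so the closest fit is optimal.

The function $\Lambda$ is *linear*, and $\delta\in\mathcal H(Y)$ by Theorem 2.3. Hence
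$$\min_T\Lambda(P_TY)\le\Lambda(\delta)=\langle\delta,Y\rangle-2\|\delta\|^2.\tag{3.3}$$
Finally, $E\langle\delta,Y\rangle=E\langle\mu,Y\rangle=E\|\mu\|^2$. Taking expectations in (3.2) and (3.3) gives
$$B_{\rm sel}(\pi)\le2E\|\mu\|^2-2E\|\delta\|^2=2B(\pi).\qquad∎$$

**Remark** The same calculation shows that any randomized selection rule with $E(P_{\hat T}Y\mid Y)=\delta_\pi(Y)$ has Bayes risk *exactly* $2B(\pi)$. Such a rule is easy to describe when the $\beta_j$ are conditionally independent $N(0,\sigma^2\lambda_j)$. Draw $\lambda$ from its posterior, and retain the set $S$ of columns with probability proportional to $\lambda^S\det(X_S'X_S)$. Lemma 2.1, applied to the columns of $X$, shows that this rule has the required mean. Determinantal sampling of this kind is familiar in column subset selection (Dereziński, Khanna and Mahoney 2020).

**Remark** Unimodality cannot simply be dropped. Let $Y\sim N(\theta,1)$, with $\theta=\pm\tau$ equally likely. As $\tau\to\infty$, we have $B(\pi)\to0$, while $B_{\rm sel}(\pi)\ge E\min(\varepsilon^2,\tau^2)\to1$.

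**Example 3.1** Return to (1.1). The optimal rule keeps $\bar Y$ when $\delta_\pi(\bar Y)/\bar Y>\frac12$, where $\delta_\pi$ now denotes the posterior mean of $\theta$. Suppose that $\theta\mid v\sim N(0,v)$, and put $\kappa=nv/(1+nv)$. Then $\delta_\pi(y)/y=E(\kappa\mid\bar Y=y)$.

The likelihood of $\kappa$ is proportional to $(1-\kappa)^{1/2}e^{n\kappa y^2/2}$, so this ratio is nondecreasing in $|y|$. The optimal selection rule is therefore of Hodges' type. Its threshold is the point where the posterior mean crosses half of the observation, and is 0 or $\infty$ if there is no crossing.

### 3.2 The Case of Equality

**Theorem 3.2** *Consider variable selection in (1.2), with $X$ of full column rank and $\sigma$ known. Let $\pi$ be a box prior with $E\|\beta\|^2<\infty$ and $\Pr(\min_j\tau_j>0)>0$. Then $B_{\rm sel}(\pi)=2B(\pi)$ if and only if $X'X$ is diagonal and $\beta\sim N\big(0,\sigma^2(X'X)^{-1}\big)$.*

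*Proof* We first show that if all $\tau_j>0$, then $\delta_{\tau,\sigma}(y)$ is a convex combination of the $P_Ty$ in which every weight is positive.

In the proof of Theorem 2.3, the $a_j$ now form a basis, so $D_T>0$. The $3p$ variables $a_j'W$, $a_j'W_1$, $a_j'W_2$ have a nonsingular normal law. Hence $(R_1,\dots,R_p)$ has a density that is at least some $\gamma>0$ on $\prod_j[\tau_j^2/4,\tau_j^2]$. Each $-F_j'$ is a probability density on $[\tau_j^2/2,\tau_j^2]$, so
$$c_T\ge\gamma\,2^{|T|}D_T\prod_{j\notin T}(\tau_j^2/4),\qquad \sum_Sc_S\le1 .$$
These bounds do not depend on the choice of the $F_j$. Every limit point of the weights in (2.4) is therefore strictly positive.

Suppose now that equality holds in (3.1). Then it holds in (3.3) for almost every $y$, so $\Lambda$ attains its minimum over $\mathcal H(y)$ at $\delta_\pi(y)$. This point is the posterior average of the points $\delta_{\tau,\sigma}(y)\in\mathcal H(y)$, and the posterior law of $\tau$ is equivalent to its prior law. So the minimum is also attained at some $\delta_{\tau,\sigma}(y)$ with all $\tau_j>0$.

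By the positivity of the weights, $\Lambda(P_Ty)$ is the same for all $T$. The common value is zero, because one of the fits is zero. The fit on a single column $x_j$ then gives
$$\langle x_j,y\rangle\,\langle x_j,y-2\delta_\pi(y)\rangle=0.$$
Therefore $\delta_\pi(y)=Py/2$ almost everywhere, where $P$ projects onto the column space.

The marginal density $f$ of $Y$ satisfies $\delta_\pi(y)=y+\sigma^2\nabla\log f(y)$. It follows that $Y\sim N(0,\sigma^2(I+P))$. Dividing characteristic functions gives $X\beta\sim N(0,\sigma^2P)$, that is, $\beta\sim N(0,\sigma^2(X'X)^{-1})$. A box prior is invariant under changing the sign of one coefficient, so $X'X$ must be diagonal.

Conversely, for this prior $\delta_\pi(y)=Py/2$. Then $\Lambda$ vanishes on the column space, and (3.3) is an equality. ∎

When $X$ is a column of ones and $\sigma=1$, the extremal prior is the $N(0,\frac1n)$ prior of the Introduction.

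### 3.3 One Rule for All Priors

The rule in Theorem 3.1 depends on the prior. We remove this dependence with a standard form of the minimax theorem.

**Lemma 3.3** *Let $\mathcal D$ be the set of measurable maps $w$ from $\mathbb R^n$ to the probability vectors on a finite set. For $\omega$ in an arbitrary index set, let $b_\omega\in[0,\infty]$ and*
$$r_\omega(w)=\sum_T\int w_T(y)L_{\omega,T}(y)\,dy,\qquad L_{\omega,T}\in L^1(\mathbb R^n).$$
*Suppose that for every finitely supported probability $\nu$, some $w\in\mathcal D$ satisfies $\int r_\omega(w)\,d\nu\le\int b_\omega\,d\nu$. Then some $w\in\mathcal D$ satisfies $r_\omega(w)\le b_\omega$ for all $\omega$.*

*Proof* Modulo null sets, $\mathcal D$ is convex and weak-star compact in $L^\infty$, and each $r_\omega$ is affine and continuous. By compactness it is enough to satisfy finitely many constraints, and we may assume that their $b_\omega$ are finite.

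The corresponding vectors $(r_\omega(w)-b_\omega)_\omega$ form a compact convex set. If it missed the nonpositive orthant, strict separation would give a probability $\nu$ with $\int(r_\omega(w)-b_\omega)\,d\nu>0$ for all $w$. This contradicts the hypothesis. ∎

For an estimate $\delta$, let
$$\bar R(\tau,\sigma,\delta)=\int E_{\beta,\sigma}\|\delta(Y)-X\beta\|^2\,U_\tau(d\beta).$$

**Theorem 3.4** *In the model (1.2), let $X$ be any matrix and let $\delta$ be any estimate of $X\beta$. There is a randomized selection rule $\delta^*$, depending on neither $\tau$ nor $\sigma$, such that*
$$\bar R(\tau,\sigma,\delta^*)\le2\,\bar R(\tau,\sigma,\delta)\qquad\text{for all }\tau\in[0,\infty)^m\text{ and all }\sigma>0.\tag{3.4}$$
*For variable selection with nonzero orthogonal columns, the constant 2 cannot be reduced.*

*Proof* Apply Lemma 3.3 with $\omega=(\tau,\sigma)$ and $b_\omega=2\bar R(\tau,\sigma,\delta)$. Let $r_\omega(w)$ be the averaged risk of the rule that selects $T$ with probability $w_T(Y)$. It has the required form, because each fixed fit has finite averaged risk.

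A finitely supported $\nu$ defines a box prior $\pi$ with finite moments. By Theorem 3.1, some selection rule has Bayes risk at most $2B(\pi)\le\int b_\omega\,d\nu$. This proves (3.4).

For sharpness, take $\delta=PY/2$ and integrate over the law of $\tau$ that produces the prior of Theorem 3.2. ∎

Integrating (3.4) over $(\tau,\sigma)$ removes the moment condition from (3.1). This matters for priors such as the horseshoe.

**Corollary 3.5** *In the model (1.2), $B_{\rm sel}(\pi)\le2B(\pi)$ for every design and every box prior.*

## 4 Comparison of Risk Functions

One might hope that (3.4) holds at each fixed $\beta$, at least when $\delta$ is an averaging rule. For general designs this fails badly.

**Example 4.1** Let $e_0,\dots,e_p$ be orthonormal. Take $x_j=e_j+c^3e_0$, $\sigma=1$ and $\beta=(c,\dots,c)'$. A fit that omits $x_j$ has no component along $e_j$, so its loss is at least $c^2$. The loss of the full fit is a $\chi_p^2$ variable. Every selection rule thus has risk at least $E\min(c^2,\chi_p^2)$.

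Ridge regression with penalty $c\|\beta\|^2$ is an averaging rule, by Theorem 2.3. The matrix $X'X$ has eigenvalue $1+pc^6$ in the direction of $\beta$, and its other eigenvalues equal one. The ridge risk is therefore at most
$$1+\frac{p-1}{(1+c)^2}+\frac{pc^4}{1+pc^6}.$$
As $c\to\infty$, the two bounds tend to $p$ and to 1.

When the projections commute, pointwise comparisons are possible. From now on we observe $Y=\theta+Z$ in $\mathbb R^n$, and $R(\theta,\delta)=E\|\delta(Y)-\theta\|^2$. A *shrinkage estimate* has the form
$$\delta_i(Y)=\kappa_i(Y)\,Y_i,\qquad0\le\kappa_i\le1,$$
where the $\kappa_i$ are arbitrary measurable functions of the whole vector $Y$. A selection rule reports either $Y_i$ or 0 in each coordinate.

### 4.1 Nested Models and Symmetric Errors

**Theorem 4.1** *Suppose that $Z$ and $-Z$ have the same law and $E\|Z\|^2<\infty$. Let $\delta$ be a shrinkage estimate, let $U$ be uniform on $(\frac13,\frac23)$ and independent of $Y$, and put $\delta_i^*=Y_i\,I\{\kappa_i(Y)>U\}$. Then*
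$$R(\theta,\delta^*)\le3R(\theta,\delta)\qquad\text{for all }\theta.\tag{4.1}$$
*There is a shrinkage estimate for which no selection rule achieves a smaller constant for all $\theta$ and all such error laws.*

*Proof* Fix a coordinate, and write $t=\theta_i$ and $z=Z_i$. We pair the errors $Z$ and $-Z$. Put $\kappa=\kappa_i(\theta+Z)$ and $\tilde\kappa=\kappa_i(\theta-Z)$. Let $q,\tilde q$ be the corresponding probabilities of keeping the coordinate. By symmetry it suffices to prove that
$$3\big(\kappa z-(1-\kappa)t\big)^2+3\big(\tilde\kappa z+(1-\tilde\kappa)t\big)^2-(q+\tilde q)z^2-(2-q-\tilde q)t^2\ \ge\ 0.\tag{4.2}$$

Write $\kappa=\frac12+u$ and $\tilde\kappa=\frac12+v$, and let $h(u)=\operatorname{sgn}(u)\,(3|u|-\frac12)_+$. Then $q=\frac12+3u-h(u)$, and similarly for $\tilde q$. The left side of (4.2) equals
$$(A+H)z^2+(A-H)t^2+6(u^2-v^2)zt,\qquad A=\tfrac12+3u^2+3v^2,\quad H=h(u)+h(v).$$
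This quadratic form has positive trace, and its determinant is $(\frac12+6u^2)(\frac12+6v^2)-H^2$. With $r=2|u|$ and $s=2|v|$, both in $[0,1]$, it remains to show that
$$(3r-1)_++(3s-1)_+\le\sqrt{(1+3r^2)(1+3s^2)}.$$
If at most one term on the left is positive, use $(3r-1)^2=1+3r^2-6r(1-r)\le1+3r^2$. If both are positive, their sum is $1+3rs-3(1-r)(1-s)\le1+3rs$, and the Cauchy-Schwarz inequality applies. This proves (4.1).

For the last assertion, take $n=1$, $\delta(4)=\delta(2)=2$ and $\delta(-2)=0$. Consider the two cases $\theta=3$, $Z=\pm1$ and $\theta=1$, $Z=\pm3$. In both, $\delta$ has risk one. At $Y=4$, the losses of a selection rule in the two cases add up to 10, whichever action is taken. At $Y=2$ in the first case, and at $Y=-2$ in the second, its loss is at least one. Its two risks thus add up to at least 6. ∎

**Example 4.2** Let $M_1\subset\dots\subset M_k$ be nested linear models, with any design. None of them need contain the mean. Average their least squares fits with any data dependent probability weights $w_1(Y),\dots,w_k(Y)$.

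In an orthonormal basis adapted to the nesting, this average is a shrinkage estimate. The rule $\delta^*$ selects the largest $j$ for which $w_j+\dots+w_k>U$. So *choosing one model from the middle third of the weights at most triples the risk*, even when the symmetric errors are dependent or heteroscedastic.

### 4.2 The Gaussian Sequence Model

For Gaussian errors and sign equivariant estimates, the constant returns to two. The difficulty is that a pointwise statement involves all symmetric priors, and under these the posterior mean can leave $\mathcal H(y)$. The next lemma accounts for that. Write $\phi$ for the standard normal density, and put
$$\psi(t)=\int_{-|t|}^{|t|}z^2\phi(z)\,dz.$$

**Lemma 4.2** *Let $Y\sim N(\theta,1)$, and let $\pi$ be a symmetric prior with finite support. Put $\eta(y)=E(\theta\mid Y=y)$ and $e(y)=(|\eta(y)|-|y|)_+$. Then*
$$B_{\rm sel}(\pi)\le2\big[B(\pi)+E\,e(Y)^2\big]\le2B(\pi)+E\,\psi(\theta).\tag{4.3}$$

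*Proof* Let $f$ be the marginal density and $g(y)=y-\eta(y)$, so that $f'=-gf$. The function $\eta$ is smooth, bounded and odd, and $\eta'(y)=\operatorname{Var}(\theta\mid y)\ge0$. We have
$$B(\pi)=E[\eta g],\qquad B_{\rm sel}(\pi)=B(\pi)+E\min(\eta^2,g^2).$$
For $y>0$, checking the cases $g<0$, $0\le g\le\eta$ and $g>\eta$ gives
$$\eta g+2e^2-\min(\eta^2,g^2)\ge g\,(\eta-|g|)_+ .$$
By symmetry, the first inequality of (4.3) will follow from
$$\int_0^\infty g\,(\eta-|g|)_+\,f\,dy\ge0.\tag{4.4}$$

Define the $C^1$ function
$$G(a,z)=\frac1{\phi(z)}\int_{|z|}^\infty t\,(a-t)_+\,\phi(t)\,dt .$$
Direct differentiation gives $G_z=zG-z(a-|z|)_+$. For $|z|<a$, integration by parts gives $G=a-|z|-\phi(z)^{-1}\int_{|z|}^a\phi(t)\,dt$, and hence
$$G_a-G_z=\frac1{\phi(z)}\int_{|z|}^a(t+z)\phi(t)\,dt\ge0 .$$
For $|z|\ge a$, both partial derivatives vanish. Since $g'=1-\eta'$,
$$\frac d{dy}\big[G(\eta,g)f\big]=\big[\eta'\,(G_a-G_z)-g(\eta-|g|)_+\big]f\ \ge\ -g(\eta-|g|)_+\,f .$$
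The function $G(\eta,g)f$ vanishes at $y=0$. It tends to zero as $y\to\infty$, because $0\le G(\eta,g)\le\eta$. Integration proves (4.4).

For the second inequality, when $y>0$ we have $e(y)\le E[(\theta-Y)_+\mid Y=y]$. Symmetry and Jensen's inequality give
$$E\,e(Y)^2\le2E\big[Z^2I\{-\theta<Z<0\}\big]=\tfrac12E\,\psi(\theta).\qquad∎$$

**Theorem 4.3** *Let $Y\sim N(\theta,I_n)$, and let $\delta$ be an estimate such that $\delta_i(y)$ is odd in $y_i$ for each $i$.*

*(a) If $\delta$ is a shrinkage estimate, there is a randomized selection rule with $R(\theta,\delta^*)\le2R(\theta,\delta)$ for all $\theta$. The constant 2 cannot be reduced.*

*(b) In general, there is a randomized selection rule with $R(\theta,\delta^*)\le2R(\theta,\delta)+\sum_i\psi(\theta_i)$ for all $\theta$.*

*Proof* We construct one coordinate at a time, say the first. Let $q(Y)$ be the probability of keeping $Y_1$. Let $r_\theta(q)$ be the resulting risk in the first coordinate, averaged over the two signs of $\theta_1$. Put $b_\theta=2E_\theta(\delta_1-\theta_1)^2$ in case (a), and add $\psi(\theta_1)$ to this in case (b). Since $\delta_1$ is odd in $y_1$, the bound $b_\theta$ is even in $\theta_1$.

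To verify the hypothesis of Lemma 3.3, we may therefore assume that $\nu$ is invariant under changing the sign of $\theta_1$. Given $Y_2,\dots,Y_n$, the law of $\theta_1$ is then symmetric with finite support, and Lemma 4.2 applies conditionally.

In the conditional problem, every estimate has Bayes risk at least $B$. A shrinkage estimate has Bayes risk at least $B+Ee^2$, because $|\delta_1-\eta|\ge e$. By (4.3), the Bayes selection rule satisfies $\int r_\theta\,d\nu\le\int b_\theta\,d\nu$ in both cases.

Lemma 3.3 now gives a $q$ with $r_\theta(q)\le b_\theta$ for all $\theta$. Replace $q$ by its even part in $y_1$, whose risk at $\theta$ is exactly $r_\theta(q)$. Summing over the coordinates proves both bounds.

For sharpness, take $\delta=Y/2$ and integrate against the prior $N(0,I_n)$, as in Theorem 3.2. ∎

### 4.3 Minimax Selection

A set $\Theta\subseteq\mathbb R^n$ is *solid and orthosymmetric* if, together with each point $\theta$, it contains the box $\prod_i[-|\theta_i|,|\theta_i|]$. Let $R_N(\Theta)$ be the minimax risk over all estimates, and $R_{\rm sel}(\Theta)$ the minimax risk over randomized selection rules.

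We use the following result of Donoho, Liu and MacGibbon (1990). For $Y\sim N(\theta,I_n)$, the minimax risk over $\prod_i[-\tau_i,\tau_i]$ is at least $\frac45\sum_i\tau_i^2/(1+\tau_i^2)$.

**Corollary 4.4** *If $Y\sim N(\theta,I_n)$ and $\Theta$ is solid and orthosymmetric, then $R_{\rm sel}(\Theta)\le3.5\,R_N(\Theta)$.*

*Proof* We first check that $\psi(t)\le1.2\,t^2/(1+t^2)$. For $t^2\le1$, this follows from $\psi(t)\le\frac23\phi(0)|t|^3\le0.6\,t^2$. On the ranges $t^2\in[1,2.5]$, $[2.5,5]$ and $[5,\infty)$, the left side is at most 0.53, 0.83 and 1. The right side is at least 0.6, 0.85 and 1.

By the quoted result, $\sum_i\psi(\theta_i)\le1.5\,R_N(\Theta)$ for every $\theta\in\Theta$. Averaging an estimate over the group of sign changes does not increase its maximum risk on $\Theta$, and makes $\delta_i$ odd in $y_i$. Apply Theorem 4.3(b) to the averaged version of a nearly minimax estimate. ∎

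**Remark** No convexity is required of $\Theta$. The bound of Donoho, Liu and MacGibbon for truncated series uses subsets that do not depend on the data, and assumes quadratic convexity. We do not claim that 3.5 is the best constant in Corollary 4.4.
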